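# A short proof of the free-lunch effect for kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mynbaev, Nadarajah, Withers and Aipenova multiply a kernel with a nonsingular moment matrix by a polynomial. They obtain kernels of a fixed order whose leading bias constant is arbitrarily small, while the variance constant and the remainders stay bounded. We derive this result from one pointwise Taylor inequality. Under their moment and growth conditions, the same argument covers both finitely and infinitely smooth densities. In the second case the density is understood to be the sum of its Taylor series. An example shows that the statement is false if only infinite differentiability is assumed.

Keywords: density estimation, bias, variance, higher-order kernel, uniform remainder

## 1. Introduction

The leading term in the bias of a kernel density estimator of order $q$ is proportional to the $q$th moment of the kernel. A standard way to prescribe moments is to pass from a function $K$ to

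$$(T_aK)(t)=(a_0+a_1t+\dots+a_qt^q)K(t),$$

see Berlinet [1993] and Withers and Nadarajah [2012]. Mynbaev, Nadarajah, Withers and Aipenova [n.d.], hereafter MNWA, choose $a$ so that the $q$th moment is any given nonzero number $b_q$. Their main result, which they name the *free-lunch effect*, is that neither the variance constant nor the remainders blow up as $b_q\to0$. Their Theorem 2 states this for infinitely smooth densities and their Theorem 3 for finitely smooth ones.

Short arguments are known for related statements. Mynbaev and Martins-Filho [2017] write the kernel as a combination of two fixed functions and use a finite Taylor formula to bound the $L_1$ norm of the bias, assuming that $f^{(q)}$ is integrable. Yamasaki and Tanaka [2023, Proposition 1] mix two kernels to send the bias constant of a mode estimator to zero with a bounded variance constant. Neither argument gives the pointwise remainder bounds under the hypotheses of MNWA.

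MNWA treat their two cases separately, and for the first they expand the mean and the variance in infinite series in the bandwidth. A proof along these lines has to justify the expansions, transfer a growth condition from $K$ to $T_aK$ and $(T_aK)^2$, and bound the tails of both series uniformly in $b_q$. The transfer is not immediate: the $j$th term of the variance series involves moments of order $2q+j$, while the hypothesis concerns order $q+j+1$.

The purpose of this note is to remove these steps. One inequality, integrated against $T_aK$ and against its square, gives the bias and the variance, with remainders that are explicit in $b_q$. It needs a single integrability condition, and the identity $(f^2)'=2ff'$ yields that condition in both cases.

One hypothesis needs comment. Theorem 2 of MNWA restricts the Taylor coefficients of $f$ at a point, but does not say that the Taylor series represents $f$. We read it as assuming this, in keeping with their series expansions. Some such reading is necessary, since Theorem 2 below refutes the literal statement. Remark 1 gives two other ways to complete the hypothesis.

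The tools are classical. Cancelling a Taylor polynomial against the moments of a kernel, and the fact that a density with bounded derivative is bounded, can be found in Tsybakov [2009, Section 1.2]. Our use of $(f^2)'=2ff'$ is the usual proof of the one-dimensional Sobolev inequality. Skorski [2019] used kernels made of narrow bumps to show that finite moments and local smoothness do not control the bias, and our example adapts his idea. What this note adds is the reduction of both theorems to condition (3) below and the short verification of that condition.

Theorem numbers attributed to MNWA refer to their manuscript, which states the results without proofs. We have not been able to examine the proofs in the related journal article, Mynbaev et al. [2014], so our comparison is with the approach that the manuscript describes.

## 2. Main results

Fix an integer $q\ge1$ and a point $x$. Integrals are over $\mathbb R$ unless limits are shown. Let $X_1,\dots,X_n$ be independent with common density $f$, and let $K$ and $K^2$ be integrable. We write

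$$f_h(x,K)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad \alpha_j(K)=\int t^jK(t)\,dt,\qquad \beta_j(K)=\int|t^jK(t)|\,dt,$$

and $c_j=f^{(j)}(x)/j!$. With indices $i,j=0,\dots,q$, define the symmetric matrices $A_q=(\alpha_{i+j}(K))$ and $B_q=(\alpha_{i+j}(K^2))$. When

$$\det A_q\ne0, \tag{1}$$

put $C_q=A_q^{-1}B_qA_q^{-1}$. We consider two sets of assumptions.

**(A)** $K$ is bounded and has absolute moments of all orders, $f(x+u)=\sum_{j\ge0}c_ju^j$ for all real $u$, and

$$\limsup_{j\to\infty}|c_j\,\beta_{q+j+1}(K)|^{1/j}=0. \tag{2}$$

**(B)** $f'$ is continuous and bounded, $f^{(q+1)}(x)$ exists, and $\beta_{2q+1}(K)+\beta_{2q+1}(K^2)<\infty$.

Set (A) is that of Theorem 2 of MNWA, read as explained above and without continuity of $K$. Set (B) is weaker than that of their Theorem 3, which also requires $f^{(q+1)}$ to be continuous and bounded on $\mathbb R$. We shall see that each set implies

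$$S:=\sup_{0<h\le1}\int w(t)\,[1+f(x-ht)]\,dt<\infty,\qquad w(t)=(1+|t|)^{2q+1}\big(|K(t)|+K^2(t)\big). \tag{3}$$

**Theorem 1.** *Assume* (A) *or* (B) *or, more generally, that $f^{(q+1)}(x)$ exists and* (3) *holds. Assume also* (1). *For real $b_q$ put $b=(1,0,\dots,0,b_q)'$ and $a=A_q^{-1}b$. Then $\alpha_j(T_aK)=b_j$ for $j=0,\dots,q$, so that $T_aK$ is a kernel of order $q$ when $b_q\neq0$. Moreover, $b'C_qb>0$, and for all $n\ge1$ and $0<h\le1$*

$$\Big|Ef_h(x,T_aK)-f(x)-\frac{f^{(q)}(x)}{q!}(-h)^qb_q\Big|\le C(1+|b_q|)\,h^{q+1}, \tag{4}$$

$$\big|nh\operatorname{var}f_h(x,T_aK)-f(x)\,b'C_qb\big|\le C(1+|b_q|)^2\,h, \tag{5}$$

*where $C$ does not depend on $n$, $h$ or $b_q$.*

The free-lunch effect is the case $b_q\to0$.

**Corollary 1.** *Under the assumptions of Theorem 1, the remainders in* (4) *and* (5) *are $O(h^{q+1})$ and $O(h)$ uniformly in $|b_q|\le1$. As $b_q\to0$, the leading bias constant tends to zero, while*

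$$(T_aK)(t)\to\sum_{i=0}^q(A_q^{-1})_{i0}\,t^iK(t),\qquad b'C_qb=(C_q)_{00}+O(b_q).$$

*Under* (A), *each moment of $T_aK$ and of $(T_aK)^2$ also has a finite limit.*

**Remark 1.** The Taylor representation in (A) is not needed if $f$ is bounded or if $t^{2q+2}K(t)$ is bounded. More generally, let (1) hold, let $f^{(q+1)}(x)$ exist and let $w$ be integrable. Then the conclusions of Theorem 1 hold if either $f$ or $|t|w(t)$ is bounded. For the Gaussian kernel, for example, nothing is required of the density beyond the existence of $f^{(q+1)}(x)$. Trading global conditions on $f$ for decay of $K$ goes back to Parzen [1962]; see also Skorski [2019].

The next result shows that the Taylor representation cannot simply be deleted.

**Theorem 2.** *There are infinitely differentiable probability densities $f$ and $K$, with $K$ bounded and having all moments, such that* (1) *and* (2) *hold at $x=0$ for every $q\ge1$, but*

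$$\limsup_{h\to0}|Ef_h(0,T_aK)|=\infty$$

*for every $b_q$, with $a$ as in Theorem 1.*

## 3. Proofs

**Proof of Theorem 1.** *Step 1: the conclusions follow from* (3). Put $L=T_aK$. By the definitions,

$$\alpha_j(L)=(A_qa)_j=b_j\quad(0\le j\le q),\qquad \int L^2=a'B_qa=b'C_qb.$$

The last number is positive because $\int L=1$. Let $\lambda=\max_i|a_i|$, which is at most a constant times $1+|b_q|$. Since $|L(t)|\le\lambda(1+|t|)^q|K(t)|$, we have

$$|t|^{q+1}|L(t)|\le\lambda w(t),\qquad |t|L^2(t)\le\lambda^2w(t).$$

Let $P_k(u)=\sum_{j=0}^kc_ju^j$. There is a constant $M$ such that

$$|f(x+u)-P_k(u)|\le M|u|^{k+1}\,[1+f(x+u)]\qquad(u\in\mathbb R,\ k\in\{0,q\}). \tag{6}$$

On some interval $|u|\le\delta$ this follows from Taylor's theorem with Peano's remainder. For $|u|>\delta$ it holds because $1$ and $|P_k(u)|$ are both at most a constant times $|u|^{k+1}$.

Set $u=-ht$ in (6). Integrate against $|L|$ when $k=q$, and against $L^2$ when $k=0$. Since $\int L(t)P_q(-ht)\,dt=f(x)+c_q(-h)^qb_q$, we obtain

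$$\Big|\int L(t)f(x-ht)\,dt-f(x)-c_q(-h)^qb_q\Big|\le MS\lambda h^{q+1},$$

$$\Big|\int L^2(t)f(x-ht)\,dt-f(x)\,b'C_qb\Big|\le MS\lambda^2h.$$

The first integral is $Ef_h(x,L)$. This proves (4), and shows that $|Ef_h(x,L)|$ is at most a constant times $1+|b_q|$. The second inequality now gives (5), because independence yields

$$nh\operatorname{var}f_h(x,L)=\int L^2(t)f(x-ht)\,dt-h\,[Ef_h(x,L)]^2.$$

*Step 2: each of* (A) *and* (B) *implies* (3). In both cases $w$ is integrable. Since $f\ge0$ and $\int f=1$,

$$f^2(x+u)=f^2(x)+2\int_x^{x+u}ff'\le f^2(x)+2\max_{|v|\le|u|}|f'(x+v)|. \tag{7}$$

Under (B) this shows that $f$ is bounded, and (3) follows.

Under (A), for $u=-ht$ and $0<h\le1$, the maximum in (7) is at most $D(t)=\sum_{j\ge1}j|c_j||t|^{j-1}$, which is finite for every $t$. The inequality $rs\le r^2+s^2$ therefore gives

$$w(t)f(x-ht)\le(1+\sup|K|)\,|K(t)|\,\big[(1+|t|)^{4q+2}+f^2(x)+2D(t)\big].$$

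The right side does not depend on $h$. It is integrable, because $D(t)\le D(1)+|t|^{q+2}D(t)$ and hence

$$\int D|K|\le D(1)\beta_0(K)+\sum_{j\ge1}j|c_j|\,\beta_{q+j+1}(K)<\infty$$

by (2) and the root test. ∎

**Proof of Corollary 1.** Uniformity is contained in (4) and (5). The vector $a$ is affine in $b_q$. So $(T_aK)(t)$, $b'C_qb$ and the moments in question are polynomials in $b_q$, and their limits are their values at $b_q=0$. ∎

**Proof of Remark 1.** If $f$ is bounded, (3) is immediate. Suppose instead that $|t|w(t)$ is bounded. The argument for (6) also proves it with $1+|u|f(x+u)$ in place of $1+f(x+u)$. Step 1 then applies with $S$ replaced by

$$\sup_{0<h\le1}\int w(t)\,[1+h|t|f(x-ht)]\,dt\le\int w+\sup_t|t|w(t),$$

where we used $\int hf(x-ht)\,dt=1$. ∎

**Proof of Theorem 2.** Let $\varphi$ be an even, infinitely differentiable probability density supported in $[-1,1]$. For $k\ge1$ put $h_k=4^{-k}$, $t_k=3k/h_k$ and $\varepsilon_k=e^{-t_k}$. With $\kappa=1/\sum_k\varepsilon_k$, define

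$$K(t)=\kappa\sum_{k\ge1}\varphi\Big(\frac{t-t_k}{\varepsilon_k}\Big),\qquad f(y)=\sum_{k\ge1}\frac{2^{-k}}{h_k\varepsilon_k}\,\varphi\Big(\frac{y+3k}{h_k\varepsilon_k}\Big).$$

In each sum the supports are disjoint and move off to infinity. Thus $K$ and $f$ are infinitely differentiable densities, and $K$ is bounded. Both have all moments, since

$$\beta_j(K)\le\kappa\sum_ke^{-t_k}(t_k+1)^j,\qquad \beta_j(f)\le\sum_k2^{-k}(3k+1)^j.$$

In particular, $Ef_h(0,T_aK)$ exists. For any $a\ne0$ the polynomial $p(t)=\sum_{i=0}^qa_it^i$ satisfies $a'A_qa=\int p^2K>0$, so (1) holds. The density $f$ vanishes on $(-2,\infty)$, so all $c_j$ are zero and (2) holds.

Now take $a=A_q^{-1}b$. As $p$ is a nonzero polynomial, there are $T,\eta>0$ such that $p$ has constant sign and $|p|\ge\eta$ on $[T,\infty)$. The function $t\mapsto f(-h_kt)$ vanishes for $t<2/h_k$ and is everywhere at least $2^k\varepsilon_k^{-1}\varphi((t-t_k)/\varepsilon_k)$. Therefore, once $2/h_k\ge T$,

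$$|Ef_{h_k}(0,T_aK)|=\Big|\int p(t)K(t)f(-h_kt)\,dt\Big|\ge\eta\kappa\,2^k\int\varphi^2,$$

which tends to infinity with $k$. ∎

## References

Berlinet, A. (1993) "Hierarchies of higher order kernels," *Probability Theory and Related Fields*, 94, 489–504.

Mynbaev, K. and Martins-Filho, C. (2017) "Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view," *Statistics and Probability Letters*, 123, 17–22. arXiv:1611.10203.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (n.d.) "Is there a best kernel density estimator?" Manuscript.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (2014) "Improving bias in kernel density estimation," *Statistics and Probability Letters*, 94, 106–112.

Parzen, E. (1962) "On estimation of a probability density function and mode," *Annals of Mathematical Statistics*, 33, 1065–1076.

Skorski, M. (2019) "Kernel density estimation bias under minimal assumptions," arXiv:1901.00331.

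Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

Withers, C. S. and Nadarajah, S. (2012) "Density estimates of low bias," *Metrika*. DOI 10.1007/s00184-012-0392-x.

Yamasaki, R. and Tanaka, T. (2023) "Optimal kernel for kernel-based modal statistical methods," arXiv:2304.10046.
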